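# On Pointwise Refinements of Every Order by the Modified Pairs Bootstrap for Lasso Estimators and Other Semialgebraic Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the higher-order accuracy of the modified pairs bootstrap. The data are independent and identically distributed, of fixed dimension, with all moments finite and an absolutely continuous component. All results are pointwise in the data distribution. For the Lasso with a nonrandom tuning parameter asymptotically proportional to $\sqrt n$, we show that $k$ nested layers of resampling give confidence balls with coverage error $O(n^{-k/2})$. This holds for every $k$, every level and every regression parameter with at least one nonzero coordinate. A single layer applied to an asymptotic pivot gives error $O(n^{-1})$, which confirms a conjecture of Camponovo under these assumptions. We then consider any semialgebraic function of finitely many sample moments, their expectations and $n^{-1/2}$. We prove that there is a thresholding rule under which the rates $O(n^{-k/2})$ hold at every parameter value, singular or not, for all but finitely many of the levels attained by the limit distribution function. Neither continuity of the statistic nor a normal limit is required. The proof uses resolution of singularities. Finally, we give a convex penalty that is not semialgebraic, for which no convergent critical values attain any prescribed rate at all parameter values.

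AMS Subject Classification: Primary: 62G09; Secondary: 62E20, 62J07, 14P10.

Keywords: Lasso Estimators, Pairs Bootstrap, Iterated Bootstrap, Asymptotic Refinements, Semialgebraic Statistics.

## 1 Introduction

### 1.1 Background and Results

Let $(y_t,x_t)$, $t=1,\dots,n$, be independent and identically distributed, with $x_t\in\mathbb R^p$ and $p$ fixed. Write

$$y_t=x_t'\beta+\epsilon_t,\qquad E[x_t\epsilon_t]=0.\tag{1}$$

The errors may be heteroscedastic, and the conditional mean need not be linear. For a penalty $J$, let

$$\hat\beta_n=\arg\min_u\sum_{t=1}^n(y_t-u'x_t)^2+\lambda_nJ(u),\qquad \lambda_n/\sqrt n\to\lambda_0\in(0,\infty).\tag{2}$$

The Lasso is the case $J(u)=\sum_i|u_i|$. When $\beta$ has zero coordinates, $\sqrt n(\hat\beta_n-\beta)$ has a nonnormal limit (Knight and Fu, 2000).

Camponovo (2014) showed that the ordinary pairs bootstrap then fails, and proposed a repair. Let $\hat\theta_n$ be the least squares estimator $\hat\beta_n^{LS}$ with its small coordinates set to zero. From resampled pairs, compute

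$$\tilde\beta_n^*=\arg\min_u\sum_{t=1}^n(y_t^*-u'x_t^*)^2+\lambda_nJ(u-\hat\beta_n^{LS}+\hat\theta_n).\tag{3}$$

The conditional law of $\sqrt n(\tilde\beta_n^*-\hat\beta_n^{LS})$ is consistent for the law of $\sqrt n(\hat\beta_n-\beta)$.

Consistency can also be had by simulating the limit law. The usual reason to prefer the bootstrap is its higher accuracy. In Section 5 of that paper, Camponovo conjectures that the modified bootstrap of a suitable asymptotic pivot improves on the limit approximation. Remark 7 there suggests that the repair extends to other penalties.

The classical theory of refinements concerns smooth functions of sample means, and rests on an Edgeworth expansion of the statistic in powers of $n^{-1/2}$. At a singular point such an expansion need not exist (see Remark 5). We show that the refinements survive nonetheless.

Let $R_n$ be a root, such as $\sqrt n|\hat\beta_n-\beta|$, and let $\hat c_{n,k}(\alpha)$ be the critical value from $k$ nested layers of the modified bootstrap. Suppose that the data have all moments and an absolutely continuous component. For each fixed data distribution we prove

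$$P\big(R_n\le \hat c_{n,k}(\alpha)\big)=\alpha+O(n^{-k/2}),\qquad k=1,2,\dots,\tag{4}$$

in the following cases, where $F$ is the limit distribution function of $R_n$.

* For norms and linear contrasts of the estimation error of the Lasso, or of (2) with any convex polyhedral penalty, at every level $\alpha\notin[F(0-),F(0)]$ (Theorem 3.1). The thresholding rule is explicit.
* For every semialgebraic function of sample moments, their expectations and $n^{-1/2}$, at all but finitely many levels in the range of $F$ (Theorem 4.1). The thresholding rule depends on the statistic but not on the data distribution.
* For (2) with any finite convex semialgebraic penalty, with the same roots and levels as in the first case (Theorem 4.2).

The second result is the main one. It covers maxima of means, eigenvalues with ties, parameters on a polynomially defined boundary, values of linear programs with estimated coefficients, and Wald statistics at singular points of polynomial hypotheses.

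### 1.2 Contributions to the Literature

For smooth functions of means, the gain of a factor $n^{-1/2}$ from each bootstrap iteration goes back to Beran (1987) and Hall and Martin (1988). It builds on Bhattacharya and Ghosh (1978); see also Hall (1992). We use the same iteration. There are three contributions.

First, we obtain refinements for the Lasso in the regime where its limit is nonnormal. In this regime Chatterjee and Lahiri (2011), Camponovo (2014) and Das and Lahiri (2019) prove consistency. Chatterjee and Lahiri (2013), Das, Gregory and Lahiri (2019) and Das, Chatterjee and Lahiri (2019) prove second-order results, and allow the dimension to grow. They require consistent variable selection, however, so that the estimator is smooth with high probability. Under (2) this generally fails.

Second, we extend the theory of the iterated bootstrap to all semialgebraic statistics. Bootstrap failure at points of nondifferentiability is analyzed by Dümbgen (1993), Andrews (2000) and Fang and Santos (2019). The last paper and Hong and Li (2018) give general repairs with first-order validity. The idea of moving the estimated parameter onto the singular set appears in Putter and van Zwet (1996), Beran (1997) and Hall, Lee, Park and Paul (2009). Higher-order results exist for particular nonregular problems. Cheung, Lee and Young (2005) iterate the $m$ out of $n$ bootstrap for smooth functions with a vanishing gradient. Koike (2024) proves second-order accuracy of a double bootstrap for the maximum of a high-dimensional sum. We know of no earlier result of every order for a general class of nonsmooth statistics.

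Third, we show that convexity of the penalty cannot replace the semialgebraic assumption.

Several tools are borrowed. The change of variables in Section 3 is the parametrization of Minty (1962), and is closely related to the estimator augmentation of Zhou (2014). Resolution of singularities was applied to integrals by Atiyah (1970) and to singular statistical models by Watanabe (2009). Combining it with Sard's theorem to obtain generic regularity is an established geometric technique; see Verdier (1976) and Aizenbud and Drinfeld (2015). The category argument in Section 5 is in the spirit of Putter and van Zwet (1996).

### 1.3 Outline of the Paper

Section 2 defines the iterated modified bootstrap and gives a criterion for (4). Section 3 verifies the criterion for the Lasso, and Section 4 for semialgebraic statistics. Section 5 contains the counterexample. Section 6 concludes.

## 2 The Iterated Modified Bootstrap

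### 2.1 The Procedure

A set is *semialgebraic* if it is described by a finite Boolean combination of polynomial inequalities. A function is semialgebraic if its graph is. A *semialgebraic family* is the collection of fibers of one semialgebraic set.

We use the following facts from Bochnak, Coste and Roy (1998). Semialgebraic sets are closed under first-order definitions. Each has a finite partition into analytic submanifolds, semialgebraically diffeomorphic to open cubes, on which a given semialgebraic function is analytic. The frontier $\bar A\setminus A$ of a nonempty semialgebraic set $A$ has smaller dimension than $A$.

Throughout, $\tau=n^{-1/2}$, $|\cdot|$ is the Euclidean norm, and smooth means $C^\infty$.

**Assumption 2.1.** *The observations $z_t\in\mathbb R^q$ are independent with common law $P$. This law has finite moments of all orders and a nonzero absolutely continuous component. The threshold is $a_n=cn^{-\delta}$, with $c>0$ and $0<\delta<1/2$.*

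Let $m_r(z)\in\mathbb R^{D_r}$ list the monomials of degrees $1,\dots,r$. Denote its mean and covariance under a law $Q$ by $\mu_r(Q)$ and $V_r(Q)$. Then $V_r(P)$ is positive definite, and

$$\sup_{|\omega|\ge\varepsilon}\big|E_Pe^{i\omega'm_r}\big|<1\qquad\text{for all }\varepsilon>0.\tag{5}$$

Indeed, no nontrivial combination of the monomials is constant. The polynomial map $(z_1,\dots,z_{D_r})\mapsto\sum_tm_r(z_t)$ therefore has a surjective derivative somewhere, and hence almost everywhere. So the law of this sum has an absolutely continuous component, which gives (5).

*Thresholding.* A *filtration* of $\mathbb R^d$ is a chain of closed semialgebraic sets

$$\emptyset=M_{-1}\subset M_0\subset\dots\subset M_d=\mathbb R^d$$

in which each *stratum* $M_j\setminus M_{j-1}$ is empty or a smooth submanifold of dimension $j$. Given $b\in\mathbb R^d$, take the smallest $j$ with $\operatorname{dist}(b,M_j)\le a_n$. Let $\Pi_n(b)$ be the nearest point of $M_j$, with ties broken lexicographically.

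Let $\theta_0$ be the true parameter and $M$ a small neighborhood of $\theta_0$ in its stratum. The nearest-point projection $\pi$ onto this stratum is smooth near $\theta_0$, and the lower strata are at a positive distance. Hence, for large $n$,

$$\Pi_n(b)=\pi(b)\qquad\text{whenever }\operatorname{dist}(b,M)\le a_n.\tag{6}$$

This is the only property of $\Pi_n$ that we use. If $M_j$ consists of the vectors with at most $j$ nonzero coordinates, coordinatewise thresholding $b_i\,\mathbb I(|b_i|>a_n)$ also satisfies (6).

*Resampling.* A *state* $s=(\theta,Q)$ consists of a parameter value and a law for the observations. The true state is $s_0=(\theta_0,P)$. Under $P_s$ we draw $n$ independent observations from $Q$, with empirical law $Q^*$, and set

$$Z_r=\sqrt n\big(\mu_r(Q^*)-\mu_r(Q)\big).$$

Fix an integer $r_0$, and write $\mu=\mu_{r_0}(Q)$ and $\mu^*=\mu_{r_0}(Q^*)$. A bootstrap scheme has two ingredients.

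* A real-valued root $R_n=R_n(\theta,\mu,Z_{r_0})$. The graphs of the functions $R_n$ belong to one semialgebraic family.
* A semialgebraic pilot estimate $h(\theta,\mu,\mu^*)$. It is smooth near the true values and satisfies $h(\theta,\mu,\mu)=\theta$.

The next state is $s^*=(\Pi_n(h(\theta,\mu,\mu^*)),Q^*)$. In our applications $s_0^*$ consists of a thresholded estimate and the empirical law of the data, so it is observable. Define

$$\begin{aligned}
c_1(\alpha,s)&=\inf\{x:P_s(R_n\le x)\ge\alpha\},\\
H_k(\alpha,s)&=P_s\big(R_n\le c_k(\alpha,s^*)\big),\\
\gamma_k(\alpha,s)&=1\wedge\inf\{\gamma\in[0,1]:H_k(\gamma,s)\ge\alpha\},\\
c_{k+1}(\alpha,s)&=c_k(\gamma_k(\alpha,s),s).
\end{aligned}\tag{7}$$

All four functions are nondecreasing in $\alpha$. The critical value $\hat c_{n,k}(\alpha)=c_k(\alpha,s_0^*)$ uses $k$ nested layers of resampling, and its coverage is $H_k(\alpha,s_0)$.

Let $q_n(\alpha)$ be the exact $\alpha$-quantile of $R_n$. We say that *refinements hold at level $\alpha\in(0,1)$* if, for every $k\ge1$,

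$$P\big(R_n\le\hat c_{n,k}(\alpha)\big)=\alpha+O(n^{-k/2}),\qquad \hat c_{n,k}(\alpha)=q_n(\alpha)+O_P(n^{-1/2}).\tag{8}$$

### 2.2 A Criterion for Refinements

In place of smoothness of the root, we ask for smoothness of integrals over its sublevel sets. Put

$$I_n(x,\theta,\mu;\psi)=\int\mathbb I\big(R_n(\theta,\mu,\zeta)\le x\big)\psi(\zeta)\,d\zeta,\qquad
\|\psi\|_{l,K}=\max_{|a|\le l}\sup_\zeta(1+|\zeta|)^K|\partial^a\psi(\zeta)|.\tag{9}$$

**Definition 2.1.** *A number $x_0$ is regular if there are a neighborhood of $(x_0,\theta_0,\mu_{r_0}(P))$ in $\mathbb R\times M\times\mathbb R^{D_{r_0}}$ and constants $K_l$ with the following property. For all large $n$ and all smooth $\psi$ supported in $\{|\zeta|\le n^{1/4}\}$, the function $I_n(\cdot\,;\psi)$ is smooth on this neighborhood, and its derivatives of order $l$ are bounded by $K_l\|\psi\|_{l,K_l}$.*

Only derivatives in $\theta$ along $M$ are involved. The same bounds hold for test functions on $\mathbb R^{D_r}$, $r>r_0$, by integrating out the extra coordinates.

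Fix an integer $L\ge1$. The proofs use three conventions.

A sequence of states $(\theta_n,Q_n)$ is *admissible* if $\theta_n\in M$, $\theta_n\to\theta_0$ and, for every $r$,

$$\mu_r(Q_n)\to\mu_r(P),\qquad\sup_{|\omega|\le n^r}\big|E_{Q_n}e^{i\omega'm_r}-E_Pe^{i\omega'm_r}\big|\to0.$$

For sequences of functions of a scalar $a$ and of one or two states, we write $f\approx\tilde f$ if $f-\tilde f=O(\tau^L)$ along all admissible sequences and all $a_n\to a_0$. The base point $a_0$ will be $x_0$ or the nominal level. Such a bound is uniform over any sequence of sets from which every selection is a sequence of this kind, as one sees by selecting nearly worst cases.

Finally, $\mathcal S$ is the class of sequences of smooth functions of $a$ and of $(\theta,\mu_r(Q))$ for each state, where $r$ is arbitrary but fixed. They must be defined for large $n$ on a fixed neighborhood of the true values, with $\theta\in M$, and have derivatives of each order bounded uniformly in $n$. We often suppress the index $n$.

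The first lemma shows that admissibility passes from one layer to the next.

**Lemma 2.1.** *Let Assumption 2.1 hold, let $(s_n)$ be admissible, and fix $r$ and $\varepsilon>0$. There are events $G_n$ with $P_{s_n}(G_n^c)=O(\tau^L)$ on which $|Z_r|\le n^\varepsilon$ and $\Pi_n(h)=\pi(h)$, and such that every sequence of outcomes $s_n^*$ from $G_n$ is admissible.*

*Proof.* We may assume $\varepsilon<1/2-\delta$. Fix $j$. The moments of $Z_{2j}$ are bounded by Rosenthal's inequality, so $|Z_{2j}|\le n^\varepsilon$ outside an event of probability $o(\tau^L)$. When this bound holds, the characteristic functions of $m_j$ under $Q_n$ and $Q_n^*$ have bounded Lipschitz constants. Apply Hoeffding's inequality on a net of polynomial size. It shows that the two functions differ by at most $1/j$ on $\{|\omega|\le n^j\}$, outside a further event of probability $o(\tau^L)$.

Let $G_n$ be the event that both bounds hold for all $j\le j_n$, where $j_n\to\infty$ slowly enough that $P_{s_n}(G_n^c)=O(\tau^L)$. On $G_n$ we have $|h-\theta_n|=O(\tau n^\varepsilon)=o(a_n)$, so (6) applies. The claims follow. □

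The second lemma is an Edgeworth expansion for the sample moments. Let $\chi$ be a smooth cutoff, supported in the unit ball and equal to one near zero. Let $\phi_V$ be the $N(0,V)$ density, and set

$$e_n(s,\zeta)=\chi(n^{-1/4}\zeta)\,\phi_{V_r(Q)}(\zeta)\Big(1+\sum_{j=1}^L\tau^jp_j(Q,\zeta)\Big).$$

Here $p_j$ are the usual Edgeworth polynomials of $Z_r$. Their coefficients are smooth functions of finitely many moments of $Q$.

**Lemma 2.2.** *Let Assumption 2.1 hold. For every semialgebraic family $\mathcal A$ of subsets of $\mathbb R^{D_r}$ and every admissible sequence,*

$$\sup_{A\in\mathcal A}\Big|P_{s_n}(Z_r\in A)-\int_Ae_n(s_n,\zeta)\,d\zeta\Big|=O(\tau^L).$$

*Proof.* We omit the cutoff, whose effect is exponentially small. Write $D=D_r$. By the cumulant expansion in Bhattacharya and Ranga Rao (1976, Section 9), the Fourier transforms of the law of $Z_r$ and of $e_n$ differ by at most $C\tau^{L+1}e^{-c|\omega|^2}$ for $|\omega|\le c\sqrt n$. The constants depend only on bounds for finitely many moments and for $V_r(Q_n)^{-1}$. For $c\sqrt n\le|\omega|\le n^{L+3}$, both transforms are exponentially small in $n$, by (5) and admissibility.

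Let $\tilde Z=Z_r+\tau^{L+2}N$, with $N$ an independent standard normal vector. By Fourier inversion, the density of $\tilde Z$ differs from $e_n$ by $O(\tau^{L+1})$ uniformly. The ball of radius $\varrho=\tau^{-1/D}$ has volume $O(\tau^{-1})$, and both measures have total variation $O(\tau^L)$ outside it. Their $L^1$ distance is therefore $O(\tau^L)$.

Outside an event of probability $O(\tau^L)$ we have $|\tilde Z-Z_r|\le\varepsilon:=\tau^{L+1}$. In that case, if exactly one of the two vectors lies in $A$, then $\tilde Z$ is within $\varepsilon$ of $\partial A$. The boundary $\partial A$ lies in the zero set of a nonzero polynomial whose degree is bounded over $\mathcal A$. By Wongkew (1993), the $\varepsilon$-neighborhood of such a set meets the ball in volume $O(\varepsilon\varrho^{D-1})=O(\tau^L)$. Since $e_n$ is bounded, the lemma follows. □

The third lemma handles a random critical value. Let $b(a,s,s^*)\in\mathcal S$ involve moments of degree at most $r$, where $r\ge r_0$, and suppose $b(a_0,s_0,s_0)\to x_0$. In the argument $s^*$, substitute the parameter $\pi(h(\theta,\mu,\mu+\tau\zeta))$ and the moments $\mu_r(Q)+\tau\zeta$. Only the first $D_{r_0}$ coordinates of $\zeta$ enter $h$.

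The Taylor polynomial of degree $L$ in $\tau\zeta$ then has the form $b(a,s,s)+\tau f(\zeta)$, where $f$ is a polynomial with coefficients in $\mathcal S$. Define

$$\Lambda[b](a,s)=\sum_{l=0}^{L-1}\frac{\tau^l}{l!}\,\partial_x^lI_n(x,\theta,\mu;f^le_n)\Big|_{x=b(a,s,s)}.\tag{10}$$

**Lemma 2.3.** *Let Assumption 2.1 hold and let $x_0$ be regular. Then $\Lambda[b]\in\mathcal S$, and:*

*(a) If $\hat b\approx b$, then $P_s(R_n\le\hat b(a,s,s^*))\approx\Lambda[b](a,s)$.*

*(b) If $b-\tilde b\in\tau^j\mathcal S$ for some $j\ge0$, and $b(a,s,s)=\tilde b(a,s,s)$, then $\Lambda[b]-\Lambda[\tilde b]\in\tau^{j+1}\mathcal S$, where both are formed with the same $r$.*

*Proof.* Regularity gives $\Lambda[b]\in\mathcal S$. In (b), the two sums are evaluated at the same $x$ and their terms with $l=0$ agree. The coefficients of $f-\tilde f$ lie in $\tau^j\mathcal S$, and (b) follows.

For (a), fix an admissible sequence and $a_n\to a_0$. Apply Lemma 2.1 with $\varepsilon$ so small that $(\tau n^\varepsilon)^{L+1}\le\tau^L$. Uniformly on $G_n$,

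$$\hat b=b(a,s,s)+\tau f(Z_r)+O(\tau^L).$$

Let $\Psi_n(x)$ be the sum in (10) with $x$ left free. It has a bounded derivative. So it suffices to prove, uniformly for $x$ near $x_0$, that

$$\Phi_n(x):=P_s\big(R_n-\tau f(Z_r)\le x\big)=\Psi_n(x)+O(\tau^L).\tag{11}$$

Let $\chi_0$ be smooth, equal to one near $x_0$, and supported in the interval where Definition 2.1 applies. On that interval the image of $\psi\,d\zeta$ under $R_n$ has density $\partial_xI_n(x,\theta,\mu;\psi)$. Integrating by parts $l$ times in $x$ gives, for some $K=K(l)$,

$$\Big|\int\chi_0(R_n)e^{-i\omega R_n}\psi\,d\zeta\Big|\le C_l(1+|\omega|)^{-l}\|\psi\|_{l+1,K}.\tag{12}$$

Let $\eta$ be a smooth probability density supported in $[-1,1]$, with Fourier transform $\hat\eta$. Put $\sigma=\tau^L$ and $\eta_\sigma=\sigma^{-1}\eta(\cdot/\sigma)$, and let $W_\sigma$ be the distribution function of $\eta_\sigma$. Consider

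$$A(u)=\int W_\sigma(x-R_n+u\tau f)\,e_n\,d\zeta,\qquad 0\le u\le1.$$

The sets $\{R_n-\tau f\le x\}$ belong to one semialgebraic family, so Lemma 2.2 gives $A(1)=(\Phi_n*\eta_\sigma)(x)+O(\tau^L)$. Direct differentiation gives

$$\sum_{l<L}\frac{A^{(l)}(0)}{l!}=(\Psi_n*\eta_\sigma)(x),\qquad
A^{(L)}(u)=\tau^L\int\eta_\sigma^{(L-1)}(x-R_n+u\tau f)f^Le_n\,d\zeta.$$

On the support of $e_n$ we have $\tau f=O(n^{-1/4})$. Hence, for $x$ near $x_0$ and large $n$, inserting the factor $\chi_0(R_n)$ leaves the last integral unchanged.

Write $\eta_\sigma^{(L-1)}$ as a Fourier integral, and apply (12) to $\psi=e^{i\omega u\tau f}f^Le_n$. This function satisfies $\|\psi\|_{l+1,K}\le C(1+\tau|\omega|)^{l+1}$. For $l>L$ we obtain

$$|A^{(L)}(u)|\le C\tau^L\int|\hat\eta(\sigma\omega)|\,(1+|\omega|)^{L-1-l}(1+\tau|\omega|)^{l+1}d\omega
\le C\tau^L\big(1+\tau^{l+1}\sigma^{-L-1}\big).$$

With $l=L(L+1)$ this is $O(\tau^L)$. Taylor's formula now yields

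$$\Phi_n*\eta_\sigma=\Psi_n*\eta_\sigma+O(\tau^L)=\Psi_n+O(\tau^L).$$

Since $\Phi_n$ is nondecreasing, $\Phi_n(x)$ lies between the values of $\Phi_n*\eta_\sigma$ at $x-\sigma$ and $x+\sigma$. This proves (11). □

**Theorem 2.1.** *Let Assumption 2.1 hold. Suppose that $R_n(\theta_0,\mu_{r_0}(P),\zeta)\to R_\infty(\zeta)\in[-\infty,\infty]$ for each $\zeta$. Let $F(x)=P(R_\infty(G)\le x)$, where $G\sim N(0,V_{r_0}(P))$. If $x_0$ is regular, then $F$ is smooth near $x_0$. If also $F'(x_0)>0$, then refinements hold at level $\alpha_0=F(x_0)$.*

*Proof.* Let $\varphi_n(x,s)=I_n(x,\theta,\mu;e_n)\in\mathcal S$, with $r=r_0$. By Lemma 2.2, $P_s(R_n\le x)\approx\varphi_n(x,s)$. By dominated convergence, $\varphi_n(x,s_0)\to F(x)$ at the continuity points of $F$. The Arzelà–Ascoli theorem then shows that $F$ is smooth near $x_0$ and that the derivatives converge too.

Suppose $F'(x_0)>0$. Then $\partial_x\varphi_n$ is bounded away from zero on a fixed neighborhood. By the implicit function theorem there is $b_1\in\mathcal S$ with $\varphi_n(b_1(\alpha,s),s)=\alpha$ and $b_1(\alpha_0,s_0)\to x_0$. Monotonicity of distribution functions gives $c_1\approx b_1$.

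We prove by induction that there are $b_k,\varepsilon_k\in\mathcal S$ with

$$c_k\approx b_k,\qquad b_k-b_1\in\tau\mathcal S,\qquad H_k(\alpha,s)\approx\alpha+\tau^k\varepsilon_k(\alpha,s).\tag{13}$$

For $k=1$, apply Lemma 2.3 with $j=0$ to $b_1(\alpha,s^*)$ and $b_1(\alpha,s)$. Since $P_s(R_n\le b_1(\alpha,s))\approx\alpha$, we obtain (13).

Suppose (13) holds for $k$. The map $\alpha\mapsto\alpha+\tau^k\varepsilon_k(\alpha,s)$ has a local inverse $\tilde\gamma(\alpha,s)\in\alpha+\tau^k\mathcal S$. Monotonicity of $H_k$ gives $\gamma_k\approx\tilde\gamma$. Thus $b_{k+1}(\alpha,s)=b_k(\tilde\gamma(\alpha,s),s)$ satisfies the first two claims for $k+1$. Now compare

$$b=b_k(\tilde\gamma(\alpha,s^*),s^*)\qquad\text{and}\qquad\tilde b=b_k(\tilde\gamma(\alpha,s),s^*).$$

They agree at $s^*=s$, and $b-\tilde b\in\tau^k\mathcal S$. By Lemma 2.3(a),

$$\Lambda[b]\approx H_{k+1}(\alpha,s),\qquad\Lambda[\tilde b]\approx H_k(\tilde\gamma(\alpha,s),s)\approx\alpha.$$

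Lemma 2.3(b) gives the third claim for $k+1$.

The constant sequence $s_0$ is admissible, so (13) with $L=k$ proves the first part of (8). On $G_n$, (13) also gives, for some $r$,

$$c_k(\alpha_0,s_0^*)=b_1(\alpha_0,s_0)+O\big(\tau(1+|Z_r|)\big).$$

As $q_n(\alpha_0)=b_1(\alpha_0,s_0)+O(\tau)$, the second part follows. □

**Remark 1.** The recursion (7) may start from any other function $c_1$ that is nondecreasing in $\alpha$. The proof is unchanged provided $c_1\approx b_1$ for some $b_1\in\mathcal S$ with $b_1(\alpha_0,s_0)\to x_0$ and $\varphi_n(b_1(\alpha,s),s)\in\alpha+\tau\mathcal S$.

## 3 Refinements for the Lasso Estimator

We return to (1) and (2), with $z_t=(y_t,x_t')'$ and nonrandom $\lambda_n$. If there is an intercept, its constant coordinate is left out of $z_t$. Let $J:\mathbb R^p\to\mathbb R$ be convex and semialgebraic. Let $\nu:\mathbb R^p\to\mathbb R$ be continuous and semialgebraic, with $\nu(cu)=c\nu(u)$ for $c>0$. Examples are the Euclidean norm, the maximum norm and linear contrasts. The root of interest is $\nu(\sqrt n(\hat\beta_n-\beta))$.

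Let $\beta(Q)$ be the least squares coefficient under $Q$. Take $\theta_0=\beta$, $r_0=2$ and $h=\theta+\beta(Q^*)-\beta(Q)$. In the state $(\theta,Q)$ the root is $R_n=\nu(T_n)$, where $T_n=\sqrt n(\tilde\beta-\beta(Q))$ and

$$\tilde\beta=\arg\min_u\sum_{t=1}^n(y_t^*-u'x_t^*)^2+\lambda_nJ(u-\beta(Q)+\theta).\tag{14}$$

At $s_0$ this is the estimator (2). At $s_0^*$ it is the bootstrap estimator (3). If a Gram matrix is singular, we set the corresponding coefficient and root to zero. By Lemma 2.1 this convention does not affect (8).

Write $\ell_n=\lambda_n/(2\sqrt n)\to\ell>0$ and $J_{\theta,\tau}(u)=[J(\theta+\tau u)-J(\theta)]/\tau$. Let $J_{\theta,0}$ be the directional derivative of $J$ at $\theta$. For positive definite $B$, put

$$U_{\theta,\tau}(B,\xi)=\arg\min_u\ \tfrac12u'Bu-\xi'u+J_{\theta,\tau}(u).$$

Expanding the square in (14) gives

$$T_n=U_{\theta,\tau}(C^*/\ell_n,\xi/\ell_n),\qquad C^*=E_{Q^*}[x_tx_t'],\quad\xi=\sqrt n\,E_{Q^*}[x_t(y_t-x_t'\beta(Q))].\tag{15}$$

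As $\tau\to0$, $J_{\beta,\tau}\to J_{\beta,0}$ locally uniformly. By strong convexity the minimizers converge. So the limit in Theorem 2.1 exists, and $F$ is the distribution function of $\nu(T)$, where

$$T=U_{\beta,0}(C/\ell,W/\ell),\qquad C=E[x_tx_t'],\quad W\sim N(0,\Omega),\quad\Omega=E[\epsilon_t^2x_tx_t'].$$

Both matrices are positive definite under Assumption 2.1.

We call $J$ *polyhedral* if it is a maximum of finitely many affine functions. This includes the Lasso, the fused Lasso and SLOPE. For such $J$ we use

$$M_j=\{\theta:\dim\partial J(\theta)\ge p-j\}.$$

Near a point $\theta_0$ with $\dim\partial J(\theta_0)=p-j$, only the affine pieces active at $\theta_0$ matter. There $M_j$ coincides with the $j$-dimensional affine subspace on which all of them are tied. Hence $(M_j)$ is a filtration. For the Lasso, $M_j$ consists of the vectors with at most $j$ nonzero coordinates, and coordinatewise thresholding may be used.

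**Theorem 3.1.** *Let Assumption 2.1 hold, let $J$ be polyhedral, and let $\lambda_n/\sqrt n\to\lambda_0\in(0,\infty)$. Then refinements hold for $\nu(\sqrt n(\hat\beta_n-\beta))$ at every level $\alpha\notin[F(0-),F(0)]$. In particular, for the Lasso with $\beta\ne0$ and $\nu$ a semialgebraic norm, they hold at every level.*

*Proof.* The first two steps apply to every convex $J$.

*Step 1: a change of variables.* For $c>0$ we have $J_{\theta,\tau}(cu)=cJ_{\theta,c\tau}(u)$. Therefore $U_{\theta,\tau}(B,\xi)=c\,U_{\theta,c\tau}(cB,\xi)$. For $x\neq0$, put $B=|x|C^*/\ell_n$ and $\tilde\tau=|x|\tau$. Then

$$\nu(T_n)\le x\iff\nu\big(U_{\theta,\tilde\tau}(B,\xi/\ell_n)\big)\le\operatorname{sgn}x.$$

Let $u(v)=U_{\theta,\tilde\tau}(I,v)$ be the proximal map. It is the gradient of a convex function and is 1-Lipschitz. Its Jacobian $\dot u$ therefore exists almost everywhere, and is symmetric with eigenvalues in $[0,1]$.

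Set $\Xi(v)=v+(B-I)u(v)$. Since $v-u(v)\in\partial J_{\theta,\tilde\tau}(u(v))$, we have $U_{\theta,\tilde\tau}(B,\Xi(v))=u(v)$. The map $\Xi$ is bi-Lipschitz, with inverse $\xi\mapsto\xi-(B-I)U_{\theta,\tilde\tau}(B,\xi)$. Its Jacobian determinant is

$$\det(I+(B-I)\dot u)=\det(I-\dot u+\dot u^{1/2}B\dot u^{1/2})>0.$$

Split $\zeta=(\zeta_1,\zeta_2)$, where $\zeta_1$ corresponds to the monomials $x_ty_t$. For a linear matrix-valued map $\Gamma$,

$$C^*=E_Q[x_tx_t']+\tau\Gamma(\zeta_2),\qquad\xi=\zeta_1-\Gamma(\zeta_2)\beta(Q).$$

Substituting $\xi=\ell_n\Xi(v)$ for fixed $\zeta_2$ gives

$$I_n(x,\theta,\mu;\psi)=\iint\mathbb I\big(\nu(u(v))\le\operatorname{sgn}x\big)\,\Psi\big(v,u(v),\dot u(v);x,\mu,\zeta_2\big)\,dv\,d\zeta_2,\tag{16}$$

where

$$\Psi=\ell_n^p\,\psi\big(\ell_n(v+(B-I)u)+\Gamma(\zeta_2)\beta(Q),\ \zeta_2\big)\det(I+(B-I)\dot u).$$

We regard $\Psi$ as a smooth function of the independent arguments $(v,u,\dot u,x,\mu)$.

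Fix $x_0\ne0$. For $(x,\theta,\mu)$ near the base point and $|\zeta_2|\le n^{1/4}$, the eigenvalues of $B$ lie in a fixed compact subset of $(0,\infty)$. The map $U_{\theta,\tilde\tau}(B,\cdot)$ is then uniformly Lipschitz, and it vanishes on the uniformly bounded set $\partial J(\theta)$. Hence $|u(v)|+|v|=O(1+|\zeta|)$, where $\zeta$ is the argument of $\psi$.

It follows that for all $l$ and $K$ there is $K'$ such that, at the points $(v,u(v),\dot u(v))$,

$$|\partial^a\Psi|\le K'\|\psi\|_{l,K'}\,(1+|v|+|\zeta_2|)^{-K},\qquad|a|\le l.\tag{17}$$

This bound holds whichever $\tilde\tau\in[0,1)$ is used to define $u(v)$.

*Step 2: positivity of the limit density.* Write $B_0=C/\ell$ and $U=U_{\beta,0}(B_0,\cdot)$. For $c>0$, let $S_c(\xi)=\xi+(c-1)B_0U(\xi)$. The function $J_{\beta,0}$ is positively homogeneous, so $\partial J_{\beta,0}(cu)=\partial J_{\beta,0}(u)$. Hence $U\circ S_c=cU$ and $S_c^{-1}=S_{1/c}$. These maps are uniformly bi-Lipschitz for $c$ in a compact subset of $(0,\infty)$.

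Suppose $F(0)<1$. Then there are a ball and $0<a<b$ such that $\{a<\nu\circ U\le b\}$ meets the ball in positive volume. For each small $\varepsilon$, the pigeonhole principle gives $x_1\in[a,b]$ such that $\{x_1<\nu\circ U\le x_1e^\varepsilon\}$ meets the ball in volume at least $c\varepsilon$.

Given $x>0$, the map $S_{x/x_1}$ sends this intersection into a fixed bounded part of $\{x<\nu\circ U\le xe^\varepsilon\}$. The density of $W/\ell$ is bounded below there. Thus $F(xe^\varepsilon)-F(x)\ge c'\varepsilon$, and $F'(x)>0$ wherever the derivative exists. The same argument applies to $x<0$ if $F(0-)>0$.

Suppose now that every $x_0\ne0$ is regular. Then $F$ is smooth away from zero, and every $\alpha\notin[F(0-),F(0)]$ equals $F(x_0)$ for some $x_0\ne0$ with $F'(x_0)>0$. Theorem 2.1 then gives (8).

*Step 3: regularity for polyhedral penalties.* For $\theta\in M$ we have $J_{\theta,\tilde\tau}(u)=J_{\beta,0}(u)$ whenever $|u|\le c/\tilde\tau$. With either penalty, the integrand in (16) vanishes unless $|v|+|u|=O(n^{1/4})$. So for large $n$ we may use the proximal map of $J_{\beta,0}$ in (16).

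The indicator and the maps $u$ and $\dot u$ are then free of $(x,\theta,\mu)$ near the base point. By (17) we may differentiate under the integral sign, and every $x_0\neq0$ is regular.

Finally, let $J$ be the Lasso penalty, $\nu$ a norm and $\beta\ne0$. Then $F(0)=P(W/\ell\in\partial J(\beta))=0$, because $\partial J(\beta)$ has volume zero. □

We next bootstrap an asymptotic pivot. For a state $s$, let $F_s$ be the distribution function $F$ with $\beta$, $\ell$, $C$ and $\Omega$ replaced by $\theta$, $\ell_n$ and the corresponding matrices under $Q$. Then $F_{s_0^*}$ is the plug-in estimate of the limit law. If $F$ is continuous, $F_{s_0^*}(R_n)$ is asymptotically uniform.

Start (7) from the quantiles $c_1(\alpha,s)=F_s^{-1}(\alpha)$. Now $\hat c_{n,1}$ is the critical value of the limit approximation. The value $\hat c_{n,2}$ calibrates the pivot with a single layer of the modified pairs bootstrap.

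**Corollary 3.1.** *Under the conditions of Theorem 3.1, and at the same levels, (8) holds with this starting value. In particular, one layer of the modified pairs bootstrap gives coverage error $O(n^{-1})$.*

*Proof.* For $\theta\in M$, the function $F_s(x)$ is given by (16) with $\psi=\phi_{V_2(Q)}$, with the proximal map of $J_{\beta,0}$, and with the term $\tau\Gamma(\zeta_2)$ deleted from $B$. Differentiating under the integral shows that $F_s(x)\in\mathcal S$. It also shows that $\varphi_n(x,s)-F_s(x)\in\tau\mathcal S$: the changes in $B$ and in $\psi$ carry a factor $\tau$, apart from the exponentially small effect of the cutoff.

The local inverse $b_1$ of $F_s$ therefore lies in $\mathcal S$ and satisfies $\varphi_n(b_1(\alpha,s),s)\in\alpha+\tau\mathcal S$. Apply Remark 1. □

**Remark 2.** The limit approximation itself can have error of exact order $n^{-1/2}$. Take the Lasso with $p=1$, $x_t=1$, $\beta>0$ and $\nu(u)=u$. Up to a negligible error, its coverage is that of the normal approximation to the Studentized mean. This is

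$$\alpha+\tfrac16n^{-1/2}\kappa_3(2z_\alpha^2+1)\phi(z_\alpha)+O(n^{-1}),$$

where $\kappa_3$ is the skewness and $z_\alpha$ the normal quantile (Hall, 1992, Chapter 2). Corollary 3.1 therefore gives the improvement conjectured by Camponovo (2014).

## 4 Refinements for Semialgebraic Statistics

### 4.1 Integrals over Semialgebraic Sets

For polyhedral penalties, the rescaled problem does not change as $\theta$ moves along its stratum. In general it does change, and it may degenerate as $\tau\to0$. The next lemma shows that, outside a set of lower dimension, the integrals remain smooth uniformly in $\tau$. In this subsection $\tau$ is a continuous variable.

We use Hironaka's (1964) theorem in the following form; see Kollár (2007, Chapter 3). Let $X$ be an irreducible algebraic variety over $\mathbb R$, and $X^\circ$ a smooth dense Zariski open subset. Then there are a smooth variety $\tilde X$ over $\mathbb R$ and a proper morphism $\tilde X\to X$ that is an isomorphism over $X^\circ$, such that $\tilde X\setminus X^\circ$ is a divisor with simple normal crossings.

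**Lemma 4.1.** *Let $O\subset\mathbb R^j$ be open and semialgebraic, $j\ge0$. Let $A\subset O\times(0,1)\times\mathbb R^D$ and $Y:A\to\mathbb R^m$ be semialgebraic, where the first $D$ coordinates of $Y(w,\tau,v)$ are $v$. Put*

$$I(w,\tau)=\int\mathbb I\big((w,\tau,v)\in A\big)\,\psi(Y(w,\tau,v))\,dv.$$

*There is a semialgebraic set $E\subset O$ of dimension less than $j$ (empty if $j=0$) with the following property. For $w_0\notin E$, every sufficiently small neighborhood $O_0$ of $w_0$ and every sufficiently small $\tau_0$, there are constants $K_l$ such that $I$ is smooth on $O_0\times(0,\tau_0)$, and its derivatives of order $l$ in $(w,\log\tau)$ are bounded by $K_l\|\psi\|_{l,K_l}$.*

*Here the suprema in the seminorms run over the values of $Y$ above $O_0\times(0,\tau_0)$, and $\psi$ is any smooth function for which all these seminorms are finite.*

*Proof.* We construct vector fields that carry the domains of integration onto each other and stay bounded as $\tau\to0$. Let $e=j+1+D$.

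*Step 1: negligible sets.* Let $A'\subset O\times(0,1)\times\mathbb R^D$ be semialgebraic of dimension less than $e$. The set $\Sigma$ of pairs $(w,\tau)$ over which $A'$ has a fiber of dimension $D$ has dimension at most $j$. Its frontier has dimension less than $j$. Put into $E$ all $w$ with $(w,0)\in\bar\Sigma$. Near any other point $(w_0,0)$, all fibers of $A'$ have volume zero.

We may therefore discard finitely many such sets. By partitioning $A$, we may assume that $A$ is open and connected and that $Y$ is analytic.

*Step 2: compactification and resolution.* Embed $\mathbb R^m$ in the sphere $\{\sigma_0^2+|\sigma|^2=\sigma_0\}$ by $(\sigma_0,\sigma)=(1,y)/(1+|y|^2)$, so that $y=\sigma/\sigma_0$. Let $\mathcal G$ be the set of points $(w,\tau,\sigma_0,\sigma)$ with $y=Y(w,\tau,v)$ for some $(w,\tau,v)\in A$. It is a connected semialgebraic analytic manifold with global coordinates $(w,\tau,v)$.

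Its Zariski closure $X$ is irreducible of dimension $e$. The map $(w,\tau)$ is proper on the real points of $X$, because the sphere is compact. The form

$$\Theta=dw\wedge\frac{d\tau}{\tau}\wedge dv$$

is a nonzero rational form of top degree on $X$.

Choose a smooth dense Zariski open set $X^\circ$ that avoids the frontier of $\mathcal G$, and on which $\tau$, $\sigma_0$ and $\Theta$ have no zeros or poles, real or complex. The set $\mathcal G^\circ=\mathcal G\cap X^\circ$ is closed in $X^\circ(\mathbb R)$. It is also open, since both are manifolds of dimension $e$. So it is a union of connected components of $X^\circ(\mathbb R)$. By Step 1 we may discard $\mathcal G\setminus\mathcal G^\circ$.

Let $\tilde X$ be the resolution, and put $\Delta=\tilde X\setminus X^\circ$. Near each real point, the components of $\Delta$ have equations $\eta_1=0,\dots,\eta_r=0$, where the $\eta_i$ are part of an analytic coordinate system. The functions $\tau$ and $\sigma_0$ and the coefficient of $\Theta$ have zeros and poles only on $\Delta$. Each is therefore a nonvanishing analytic function times a monomial in $\eta$ with integer exponents.

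*Step 3: vector fields.* Restrict $w$ to the real points of $\tilde X$, and to those of each intersection of components of $\Delta$. By Sard's theorem, the critical values of these finitely many maps form a semialgebraic set of dimension less than $j$. Put its closure in $O$ into $E$.

Fix $w_0\notin E$, and take a point of the compact set $\mathcal K=\{w=w_0,\ \tau=0\}\subset\tilde X(\mathbb R)$. The differentials of $w_1,\dots,w_j,\eta_1,\dots,\eta_r$ are independent there, so these functions are part of a coordinate system. Since $\tau$ vanishes at the point, one exponent in its monomial, say $a_1$, is positive. After multiplying $\eta_1$ by a nonvanishing function, we have $\tau=\pm\eta_1^{a_1}\cdots\eta_r^{a_r}$.

In these coordinates put $V_i=\partial/\partial w_i$ for $1\le i\le j$, and $V_0=a_1^{-1}\eta_1\,\partial/\partial\eta_1$. These fields are tangent to every component of $\Delta$, and

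$$V_iw_k=\mathbb I(i=k),\qquad V_i\tau=\tau\,\mathbb I(i=0),\qquad 0\le i\le j,\ 1\le k\le j.\tag{18}$$

Tangency and (18) are preserved by partitions of unity. So smooth fields with these properties exist on a neighborhood of $\mathcal K$. By properness, this neighborhood contains a compact set $\mathcal N=\{|w-w_0|\le\varepsilon,\ |\tau|\le\varepsilon\}$.

Let $V$ be one of the fields. Tangency means that $V\eta_i/\eta_i$ is smooth. By the monomial forms in Step 2, both $V\sigma_0/\sigma_0$ and the divergence $\operatorname{div}V$ with respect to $\Theta$ extend smoothly across $\Delta$. In particular they are bounded on $\mathcal N$. Moreover,

$$Vy_i=(1+|y|^2)\,V\sigma_i-y_i\,V\sigma_0/\sigma_0.$$

Let $\mathcal F_l$ consist of the finite sums of terms $g\cdot p(y)\,\partial^a\psi(y)$, where $g$ is smooth near $\mathcal N$, $p$ is a polynomial and $|a|\le l$. We have shown that $V+\operatorname{div}V$ maps $\mathcal F_l$ into $\mathcal F_{l+1}$, with coefficients that do not depend on $\psi$.

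*Step 4: differentiation.* The flow of $V$ preserves $\Delta$. It therefore preserves each component of $X^\circ(\mathbb R)$, and hence $\mathcal G^\circ$. By (18), it translates one coordinate of $(w,\log\tau)$ at unit speed and fixes the others. As $\mathcal N$ is compact, the flow exists as long as $|w-w_0|<\varepsilon$ and $0<\tau<\varepsilon$.

Thus the flow maps the fiber of $\mathcal G^\circ$ over $(w,\tau)$ diffeomorphically onto the translated fiber. It multiplies $dv$ by the exponential of the time integral of $\operatorname{div}V$. For $f\in\mathcal F_l$, the derivative of the fiber integral $\int f\,dv$ in that coordinate is therefore

$$\int(V+\operatorname{div}V)f\,dv.$$

Dominated convergence applies because $|v|\le|y|$, and because $\sigma_0=(1+|y|^2)^{-1}$ changes by a bounded factor along the flow in bounded time.

Starting from $f=\psi(y)$ and iterating, we find that every derivative of order $l$ is the fiber integral of a fixed element of $\mathcal F_l$. It is bounded by $K_l\|\psi\|_{l,K_l}$ for $K_l$ large enough. □

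### 4.2 The General Result

Let $g:\mathbb R^q\to\mathbb R^d$ be a polynomial map, $\theta_0=E_Pg$, and $\bar g_n=n^{-1}\sum_tg(z_t)$. Consider a root

$$R_n=\rho(\bar g_n,\theta_0,n^{-1/2}),$$

where $\rho:\mathbb R^d\times\mathbb R^d\times(0,1]\to\mathbb R$ is any semialgebraic function. In the state $(\theta,Q)$ we use

$$h=\theta+E_{Q^*}g-E_Qg,\qquad R_n=\rho(h,\theta,\tau).$$

Thus the first layer resamples the observations and recenters the resampled mean at $\Pi_n(\bar g_n)$.

A semialgebraic function of $\tau$ is monotone near zero. Hence the limit $R_\infty$ in Theorem 2.1 always exists, possibly with infinite values, and defines $F$.

**Theorem 4.1.** *For every polynomial $g$ and semialgebraic $\rho$ there is a filtration of $\mathbb R^d$, depending only on $g$ and $\rho$, such that the following holds for every $P$ satisfying Assumption 2.1.*

*(a) General Roots: Refinements hold at all but finitely many levels in the range of $F$. The exceptional levels may depend on $P$.*

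*(b) Rescaled Roots: Suppose $\rho(m,\theta,\tau)=\tau^{-\kappa}\rho_0(m,\theta)$ for a rational $\kappa>0$, and $R_\infty(G)$ is almost surely finite. Then refinements hold at every level $\alpha\notin[F(0-),F(0)]$.*

*Proof.* We have $h=\theta+\tau\Gamma\zeta$ for a fixed linear map $\Gamma$. Write $D=D_{r_0}$, where $r_0\ge1$ bounds the degree of $g$.

*Step 1: the filtration.* Start from $M_d=\mathbb R^d$. Suppose that a closed semialgebraic set $M_j$ of dimension at most $j$ has been constructed. Partition it into analytic pieces, and parametrize each piece of dimension $j$ as $\theta=\theta(w)$, with $w$ in an open cube.

Apply Lemma 4.1 with parameters $(w,x)$, with $Y=v$, and with

$$A=\{\rho(\theta(w)+\tau\Gamma v,\theta(w),\tau)\le x\}.$$

The resulting set $E$ has dimension at most $j$. Call $\theta(w)$ *bad* if $(w,x)\in E$ for infinitely many $x$. The bad points form a semialgebraic set of dimension less than $j$.

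If $\rho$ has the form in (b), apply the lemma also with parameter $w$ to the two sets

$$A_\pm=\{\rho_0(\theta(w)+\tau\Gamma v,\theta(w))\le\pm\tau^\kappa\},$$

and call their exceptional points bad as well.

Let $M_{j-1}$ be the closure of the union of the bad points, the pieces of lower dimension, and the frontiers of all pieces. It has dimension less than $j$. Near any point of $M_j\setminus M_{j-1}$, the set $M_j$ coincides with a single piece. The construction ends with $M_{-1}=\emptyset$ and gives a filtration.

Every $\theta_0\in\mathbb R^d$ lies in some stratum and is not bad there. By Lemma 4.1, all but finitely many $x_0$ are regular.

*Step 2: proof of (a).* Partition $\mathbb R^D$ into finitely many connected analytic pieces on which $R_\infty$ is analytic or identically $\pm\infty$. On an open piece, either $R_\infty$ is constant or its gradient is nonzero almost everywhere. Let $O_1$ be the part of the open pieces where the gradient exists and is nonzero.

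The set $R_\infty(O_1)$ is a finite union of open intervals. The law of $R_\infty(G)$ consists of finitely many atoms and a continuous part carried by these intervals. For $x\in R_\infty(O_1)$, the implicit function theorem gives $P(|R_\infty(G)-x|\le\varepsilon)\ge c\varepsilon$ for small $\varepsilon$.

Remove from $\mathbb R$ the atoms, the endpoints of the intervals and the nonregular values. On each of the finitely many remaining intervals, $F$ is constant or has a positive derivative. Thus all but finitely many values of $F$ have the form $F(x_0)$, with $x_0$ regular and $F'(x_0)>0$. Theorem 2.1 applies.

*Step 3: proof of (b).* For $x\ne0$, let $c=|x|^{1/\kappa}$ and substitute $\zeta=cv$. With the sign of $x$,

$$I_n(x,\theta(w),\mu;\psi)=c^D\int\mathbb I\big((w,c\tau,v)\in A_\pm\big)\,\psi(cv)\,dv.$$

A derivative in $x$ either falls on $c^D\psi(cv)$ or acts as a bounded multiple of a derivative in $\log\tau$. By Lemma 4.1, every $x_0\ne0$ is regular.

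Next, $R_\infty(c\zeta)=c^\kappa R_\infty(\zeta)$ for $c>0$. The radius $|V_{r_0}(P)^{-1/2}G|$ has a positive density on $(0,\infty)$ and is independent of the direction of $G$. Conditioning on the direction shows that $F'>0$ on $(0,\infty)$ if $F(0)<1$, and on $(-\infty,0)$ if $F(0-)>0$. Theorem 2.1 completes the proof. □

**Remark 3.** Part (b) covers $\sqrt n(f(\bar g_n)-f(\theta_0))$ for every locally Lipschitz semialgebraic $f$, whether or not $f$ is differentiable at $\theta_0$. It also covers other polynomial rates of convergence. Part (a) covers the adaptive Lasso with a rational exponent, SCAD, MCP and best subset selection. For these, take $g$ to list the monomials of degree at most two, use a tuning parameter $cn^r$ with $r$ rational, and break ties by a semialgebraic rule.

In Theorem 4.1 the thresholding acts on the whole vector of moments. For convex penalties it is enough to threshold the least squares estimator, as in (3).

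**Theorem 4.2.** *Let $J:\mathbb R^p\to\mathbb R$ be convex and semialgebraic, and let $\nu$ be as in Section 3. There is a filtration of $\mathbb R^p$, depending only on $J$ and $\nu$, with the following property. If Assumption 2.1 holds and $\lambda_n/\sqrt n\to\lambda_0\in(0,\infty)$, then refinements hold for the scheme (14) at every level $\alpha\notin[F(0-),F(0)]$.*

*Proof.* Construct the filtration as in Step 1 of the preceding proof, with the following bad points. Let $u=U_{\theta(w),\tau}(I,v)$, and let $\dot u$ be its Jacobian in $v$, set to zero where it does not exist. Both are semialgebraic in $(w,\tau,v)$. The bad points are the exceptional points of Lemma 4.1 for

$$A_\pm=\{\nu(u)\le\pm1\},\qquad Y=(v,u,\dot u).$$

For fixed $\zeta_2$, the inner integral in (16) is an integral of the form in Lemma 4.1, with test function $\Psi$, evaluated at $(w,\tilde\tau)$. Derivatives in $\theta$ are derivatives in $w$. Derivatives in $\mu$ fall on $\Psi$. Derivatives in $x$ fall on $\Psi$ or on $\log\tilde\tau=\log|x|+\log\tau$.

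We have $|Y|=O(1+|v|)$. By Lemma 4.1 and (17), each derivative of order $l$ is therefore bounded by a multiple of $\|\psi\|_{l,K'}$ times a fixed integrable function of $\zeta_2$. So every $x_0\ne0$ is regular. Step 2 of the proof of Theorem 3.1 gives the result. □

**Remark 4.** The filtrations in Theorems 4.1 and 4.2 are not explicit in general. One may use any convenient filtration instead, such as the one by rank for the nuclear norm. The proofs then give the same conclusions outside a subset of lower dimension in each of its strata.

**Remark 5.** The root need not have an expansion in powers of $n^{-1/2}$. Let $x_t=1$, $y_t\sim N(0,1)$, $\lambda_n=2\sqrt n$ and $J(b)=|b|^{1+\varepsilon}$, with $\varepsilon\in(0,1)$ rational. For $x>0$, the first-order condition gives

$$P(\sqrt n|\hat\beta_n|\le x)=2\Phi\big(x+(1+\varepsilon)n^{-\varepsilon/2}x^\varepsilon\big)-1,$$

where $\Phi$ is the standard normal distribution function. The limit approximation has error of order $n^{-\varepsilon/2}$, with $\varepsilon$ arbitrarily small. Theorem 4.2 still gives $O(n^{-k/2})$.

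## 5 A Convex Penalty without Refinements

Theorem 4.2 does not extend to all convex penalties. Let $r_1,r_2,\dots$ enumerate the rationals, and set

$$J(b)=\sum_{j\ge1}2^{-j}\big(|b-r_j|-|r_j|\big).$$

This mixture of shifted Lasso penalties is convex and Lipschitz. Consider (2) with $p=1$, $x_t=1$, $y_t\sim N(\beta,1)$ and $\lambda_n=2\sqrt n$.

**Theorem 5.1.** *Let $\alpha\in(0,1)$, and let $\varepsilon_n>0$ tend to zero. Let $\hat c_n$ be any statistics that converge in probability to a finite constant under each rational $\beta$. Then, for all $\beta$ in a dense $G_\delta$ subset of $\mathbb R$,*

$$\limsup_{n\to\infty}\ \varepsilon_n^{-1}\big|P_\beta(\sqrt n|\hat\beta_n-\beta|\le\hat c_n)-\alpha\big|=\infty.$$

*Proof.* Fix $r=r_j$, and let $c$ be the limit of $\hat c_n$ under $r$. We have $J_{r,0}(u)=\kappa u+w|u|$, with $w=2^{-j}$ and some $\kappa\in\mathbb R$.

Let $\beta_n=r+h_n/\sqrt n$ with $h_n\to h$. By contiguity, $\hat c_n\to c$ in probability under $\beta_n$. By convergence of the proximal maps, $\sqrt n(\hat\beta_n-\beta_n)$ converges in law to

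$$T_h=\operatorname{median}(N-w,\,-h,\,N+w),\qquad N\sim N(-\kappa,1).$$

Its only atom is at $-h$.

If $c\le0$, the limiting coverage at $h=1$ is zero. If $c>0$, it equals $P(|N|\le c+w)$ at $h=0$, and the strictly smaller value $P(|N-w|\le c)$ at $h=c+1$. In both cases there is an $h$ at which the limiting coverage differs from $\alpha$.

This limit holds along all sequences $h_n\to h$. So there is $\eta>0$ such that, for all large $n$, the coverage error exceeds $\eta$ on the open interval $r+n^{-1/2}(h-\eta,h+\eta)$.

For each $m$, consider the set of $\beta$ at which the coverage error exceeds $\sqrt{\varepsilon_n}$ for some $n\ge m$. Its interior has every rational in its closure, and is therefore dense. Intersect these interiors over $m$ and apply Baire's theorem. □

**Remark 6.** The same local calculation, with $J(b)=|b|$ and $r=0$, shows that the coverage error in Theorem 3.1 need not tend to zero uniformly in $\beta$. This is in line with the impossibility results of Leeb and Pötscher (2006).

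## 6 Concluding Remarks

For independent and identically distributed data of fixed dimension, with all moments and an absolutely continuous component, singularities of a semialgebraic statistic do not limit the pointwise order of accuracy of the bootstrap. After the estimated parameter is moved onto a suitable stratum, each layer of resampling improves the bound on the coverage error by a factor $n^{-1/2}$, apart from the exceptional levels stated in the theorems. For the Lasso, the required modification is the one proposed by Camponovo (2014).

The results concern exact bootstrap probabilities, so Monte Carlo error is not included, and we report no finite-sample evidence. Assumption 2.1 excludes discrete covariates other than an intercept. It remains open to treat such covariates, and to find explicit filtrations that work at every parameter value for nonpolyhedral penalties of practical interest.
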